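\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\renewcommand{\theass}{\Alph{ass}}
\newtheorem{ex}{Example}
\newtheorem{rmk}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cloc}[1]{\mathcal{C}^{#1,1}_{\mathrm{loc}}}

\title{Implicit Regularization in Noisy Recurrent Neural Networks:\\
An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Lim, Erichson, Hodgkinson and Mahoney
that identifies the regularizer produced by small noise in the hidden states of
a recurrent neural network (RNN). We regard the loss of the unrolled network as
a deterministic function of the noise variables. A single Taylor expansion shows
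that the regularizer is the Laplacian of this function at the origin, and the
chain rule evaluates the Laplacian one noise coordinate at a time. The proof uses
no expansion of the hidden process and no martingale inequality, and no derivative
of the diffusion coefficient is ever computed. One term of the published formula
has an indexing error. We exhibit the error in a two-step example and prove the
corrected formula, making explicit the conditions on the loss and the dependence
of the constants on the sequence length.
\end{abstract}

\section{Introduction}

Adding noise to the hidden states of a recurrent neural network (RNN) changes the
objective that training minimizes on average. Lim, Erichson, Hodgkinson and
Mahoney \cite{lim} quantified this change for \emph{Noisy RNNs} (NRNNs), which are
Euler--Maruyama schemes for input-driven stochastic differential equations (SDEs).
Their main theorem \cite[Theorem 1]{lim} says that noise of size $\epsilon$ adds
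$\frac{\epsilon^2}{2}(\hat Q+\hat R)+\mathcal{O}(\epsilon^3)$ to the expected loss.
Both terms are explicit sums involving products of state-to-state Jacobians. The
term $\hat Q$ records the curvature of the drift, and $\hat R$ that of the loss.

Their proof follows the perturbation theory of SDEs. The hidden state is expanded
as $h^{(0)}+\epsilon h^{(1)}+\epsilon^2h^{(2)}$, with coefficients that solve a
hierarchy of three recursions. The remainder is treated by analogy with continuous
time, where it is split into four parts and bounded with the
Burkholder--Davis--Gundy and Gronwall inequalities. The covariance of $h^{(1)}$ and
the mean of $h^{(2)}$ are then computed in coordinates. Derivatives of the diffusion
coefficient are carried throughout, and disappear only in the last expectation.

All of this can be avoided. A discrete-time NRNN uses finitely many Gaussian
variables, so its loss is $L(\epsilon\xi)$ for a deterministic function $L$ and a
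standard Gaussian vector $\xi$. The coefficient of $\epsilon^2/2$ in the mean is the
Laplacian of $L$ at the origin. A Laplacian depends only on the values of $L$ along
the coordinate axes. On such an axis the network receives \emph{one additive
perturbation} and is otherwise noiseless, even if the diffusion coefficient depends
on the state. What remains is to differentiate a deterministic recursion twice in
one real variable.

\medskip\noindent
\textbf{Contributions.} For the discrete-time NRNNs of \cite{lim}:
\begin{itemize}
\item we prove the small noise expansion, with its remainder and the bounds on
$\hat Q$ and $\hat R$, from Taylor's theorem and the chain rule, for every drift and
diffusion coefficient allowed in \cite{lim} (see Theorem~\ref{thm:main});
\item we correct the indices in the published expression for $\hat Q$, and justify
each difference between our statement and the published one by a counterexample
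(see Examples~\ref{ex:index}--\ref{ex:const}).
\end{itemize}

\noindent
\textbf{Notation.} Vectors carry the Euclidean norm $\|\cdot\|$, and matrices the
spectral norm $\|\cdot\|_2$ or the Frobenius norm $\|\cdot\|_F$. We write $[v]^p$
for a component of $v$ and $e_j$ for a standard basis vector. The gradient and
Hessian of a scalar function $g$ are $\nabla g$ and $Hg$. For vector-valued $g$,
the vector $D^2g[u]$ has components $u^T(H[g]^p)u$. The class $\Cloc{n}$ consists of
the $\mathcal{C}^n$ maps whose derivatives of order $n$ are locally Lipschitz. By
the product and chain rules, it is closed under sums, products and compositions.

\section{Related Work}

\textbf{Noise Injection and Taylor Expansion.} Expanding a loss in the injected
noise is a classical idea, developed for input and weight noise in
\cite{bishop,an} and related to the heat kernel in \cite{grandvalet}. The closest
precedent for our argument is the study of dropout by Wei, Kakade and Ma
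\cite[Section 4.1]{wei}. They expand in the noise of all layers, note that the cross
terms cancel, and obtain a sum of single-layer contributions. Their derivation is an
approximation, which has no remainder bound and discards the analogue of $\hat Q$.
Camuto et al.\ \cite{camuto} obtain the analogue of $\hat R$ for feedforward
networks by propagating Taylor series through the layers. For parameter noise,
Orvieto et al.\ \cite[Section 2.1]{orvieto} keep both second-order terms and a cubic
remainder, assuming bounded third derivatives. Unrolled NRNNs need not satisfy that
assumption (see Remark~\ref{rmk:growth}).

\medskip\noindent
\textbf{Small Noise in Dynamical Systems.} The hierarchy used in \cite{lim} comes
from the theory of randomly perturbed dynamical systems \cite{fw}. In stochastic
control, the cost of a trajectory is also viewed as a function of the whole noise
sequence and expanded for small noise \cite{mohamed,messerer}. For recurrent models
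with input noise, penalties on Jacobian products are derived by linearization in
\cite{wikner,tomonaga}, without the term corresponding to $\hat Q$. We claim no
novelty for expanding in the noise variables. Our contribution is to turn this idea
into a complete and short proof of the theorem of \cite{lim}, for which we know of
no earlier proof besides the original one.

\section{Noisy Recurrent Neural Networks}

Fix an initial state $h_0\in\RR^{d_h}$, inputs
$\hat x_0,\dots,\hat x_{M-1}\in\RR^{d_x}$, and step sizes
$\delta_0,\dots,\delta_{M-1}>0$. Put $T=\sum_m\delta_m$ and $\Delta=\max_m\delta_m$.
Given a drift $f$ with values in $\RR^{d_h}$ and a diffusion coefficient $\sigma$
with values in $\RR^{d_h\times r}$, the NRNN with noise level $\epsilon$ is
\begin{equation}\label{eq:nrnn}
h_{m+1}=h_m+\delta_mf(h_m,\hat x_m)
+\epsilon\sqrt{\delta_m}\,\sigma(h_m,\hat x_m)\,\xi_m,
\qquad m=0,\dots,M-1,
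\end{equation}
where the $\xi_m$ are independent standard Gaussian vectors in $\RR^r$. The network
is scored by $\ell(h_M)$ for a loss $\ell:\RR^{d_h}\to\RR$.

Let $\bar h_m$ be the solution of \eqref{eq:nrnn} with $\epsilon=0$. A subscript $m$
on $f$, $\sigma$ or their derivatives means evaluation at $(\bar h_m,\hat x_m)$, and
these derivatives are always taken in $h$. As in \cite{lim}, set
\[
\hat J_m=I+\delta_m\frac{\partial f}{\partial h}(\bar h_m,\hat x_m),
\qquad
\hat\Phi_{m,k}=\hat J_m\hat J_{m-1}\cdots\hat J_k,
\qquad
\hat\Phi_{k-1,k}=I.
\]

\section{Implicit Regularization}

We work under one assumption on the network and one on the loss.

\begin{ass}\label{ass:net}
The maps $f(\cdot,\hat x_m)$ and $\sigma(\cdot,\hat x_m)$ belong to $\Cloc{2}$, and
there is a constant $K$ such that, for all $m$ and all $h,u\in\RR^{d_h}$,
\begin{gather*}
\|f(h,\hat x_m)\|+\|\sigma(h,\hat x_m)\|_F\le K(1+\|h\|),\\
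\Big\|\frac{\partial f}{\partial h}(h,\hat x_m)\Big\|_2\le K,
\qquad
\|D^2f(h,\hat x_m)[u]\|\le K\|u\|^2.
\end{gather*}
\end{ass}

\begin{ass}\label{ass:loss}
The loss $\ell$ belongs to $\Cloc{2}$, and $|\ell(h)|\le c(1+\|h\|)^q$ for some
$c,q\ge0$ and all $h$.
\end{ass}

In \cite{lim}, the coefficients $f$, $\sigma$ and their partial derivatives up to
order three are all Lipschitz in $h$, which implies Assumption~\ref{ass:net}.
Assumption~\ref{ass:loss} holds for the softmax cross-entropy of a linear readout,
which is the loss used there, and for the squared error.

\begin{thm}[Small noise expansion; Theorem 1 of \cite{lim}, with corrected indices]
\label{thm:main}
Under Assumptions~\ref{ass:net} and~\ref{ass:loss}, as $\epsilon\to0$,
\begin{equation}\label{eq:main}
\EE\,\ell(h_M)=\ell(\bar h_M)+\frac{\epsilon^2}{2}\,[\hat Q+\hat R]
+\mathcal{O}(\epsilon^3),
\end{equation}
where
\begin{align}
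\hat Q&=\nabla\ell(\bar h_M)^T\sum_{k=1}^M\delta_{k-1}\hat\Phi_{M-1,k}
\sum_{m=1}^{k-1}\delta_{m-1}v_{k,m},\label{eq:Q}\\
\hat R&=\sum_{m=1}^M\delta_{m-1}
\tr\big(\sigma_{m-1}^T\hat\Phi_{M-1,m}^T\,H\ell(\bar h_M)\,
\hat\Phi_{M-1,m}\sigma_{m-1}\big),\label{eq:R}
\end{align}
and $v_{k,m}\in\RR^{d_h}$ has components
\begin{equation}\label{eq:v}
[v_{k,m}]^p=\tr\big(\sigma_{m-1}^T\hat\Phi_{k-2,m}^T\,H[f_{k-1}]^p\,
\hat\Phi_{k-2,m}\sigma_{m-1}\big).
\end{equation}
For every $T_0>0$ there is also a constant $C_0>0$, depending only on $T_0$, $K$,
$h_0$ and $\ell$, such that whenever $T\le T_0$,
\begin{equation}\label{eq:bounds}
|\hat Q|\le C_0T^2\le C_Q\Delta^2,\qquad |\hat R|\le C_0T\le C_R\Delta.
\end{equation}
Here $C_Q=C_0M^2$ and $C_R=C_0M$, which for a given sequence length $M$ do not
depend on the step sizes.
\end{thm}

The complete proof is in Section~\ref{sec:proof} of the Supplementary Material
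(\textbf{SM}). It gives each factor a direct meaning. Noise enters the state at
index $m$ through $\sigma_{m-1}$ and is transported by the Jacobians. In $\hat R$,
it reaches the final state and meets the curvature of the loss. In $\hat Q$, it
meets the curvature of the drift at index $k-1$, and the resulting shift is
transported to the final state.

\medskip\noindent
\textbf{Comparison with the Published Statement.} Theorem~\ref{thm:main} differs
from the printed version in three respects.
\begin{enumerate}
\item \emph{The indices in $\hat Q$.} In \cite{lim}, the inner sum in \eqref{eq:Q}
runs to $M-1$ for every $k$, and \eqref{eq:v} has $\hat\Phi_{M-2,m}$ and $f_M$ in
place of $\hat\Phi_{k-2,m}$ and $f_{k-1}$. Read literally, that formula is false
(Example~\ref{ex:index}). The slip occurs at the end of the original proof. The
expression for $h^{(2)}$ there has the right dependence on $k$, which is lost when
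the same letter is used for two nested sums in its expectation. The formula for
$\hat R$ is unchanged.
\item \emph{The loss.} The printed theorem lists no condition on $\ell$, and its
proof takes $\ell\in\mathcal{C}^2$. The expansion can fail if either half of
Assumption~\ref{ass:loss} is dropped (Example~\ref{ex:loss}).
Remark~\ref{rmk:variants} gives what remains true for $\mathcal{C}^2$ losses.
\item \emph{The constants.} The printed theorem calls $C_Q$ and $C_R$ independent
of $\Delta$. This has to be read with $M$ fixed, since the factors $M^2$ and $M$
above are of the optimal order (Example~\ref{ex:const}).
\end{enumerate}
In both statements, the limit $\epsilon\to0$ is taken for a given discretization,
and no uniformity of the remainder in $M$ is asserted.

\section{Conclusion}

The regularizer of a discrete-time NRNN is the Laplacian of the unrolled loss in the
noise variables. Once this is seen, the only probabilistic facts needed are the mean,
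the covariance and the finiteness of the moments of a Gaussian vector. The argument
also explains why the regularizer contains no derivative of $\sigma$: such a
derivative needs noise at two different times, while a Laplacian varies one
coordinate at a time. We have used the finiteness of the number of steps, so the
continuous-time expansion in \cite{lim} lies outside the scope of this paper, as do
the separate results there on margins and stability.

\newpage
\begin{center}
{\Large\bf Supplementary Material (SM)}
\end{center}
\appendix

\noindent
\textbf{Organizational Details.} Section~\ref{sec:proof} proves
Theorem~\ref{thm:main} and relies on no result from the references.
Section~\ref{sec:examples} contains the three examples, which the proof does not use.

\section{Implicit Regularization in NRNNs: Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

We first replace the noise by a deterministic variable. For
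$z=(z_0,\dots,z_{M-1})\in(\RR^r)^M$, define $G_0(z)=h_0$ and, for $k=1,\dots,M$,
\begin{equation}\label{eq:unroll}
G_k(z)=G_{k-1}(z)+\delta_{k-1}f(G_{k-1}(z),\hat x_{k-1})
+\sqrt{\delta_{k-1}}\,\sigma(G_{k-1}(z),\hat x_{k-1})\,z_{k-1}.
\end{equation}
Let $L(z)=\ell(G_M(z))$ and $\xi=(\xi_0,\dots,\xi_{M-1})$. Then $G_k(0)=\bar h_k$ and
$\ell(h_M)=L(\epsilon\xi)$. The first lemma reduces the problem to the Laplacian
$\tr HL(0)$, and the second evaluates it.

\begin{lem}\label{lem:taylor}
$\EE L(\epsilon\xi)=L(0)+\frac{\epsilon^2}{2}\tr HL(0)+\mathcal{O}(\epsilon^3)$ as
$\epsilon\to0$.
\end{lem}

\begin{proof}
In this proof, $C$ denotes constants independent of $z$ and $\epsilon$. The function
$L$ is built from $\Cloc{2}$ maps by finitely many sums, products and compositions,
so $L\in\Cloc{2}$. By \eqref{eq:unroll} and Assumption~\ref{ass:net},
\[
1+\|G_k(z)\|\le\big(1+K\Delta+K\sqrt\Delta\,\|z\|\big)\big(1+\|G_{k-1}(z)\|\big).
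\]
Iterating and using Assumption~\ref{ass:loss} gives $|L(z)|\le C(1+\|z\|)^N$ with
$N=\max\{3,qM\}$.

Let $P$ be the second-order Taylor polynomial of $L$ at $0$. Then
\begin{equation}\label{eq:rem}
|L(z)-P(z)|\le C\big(\|z\|^3+\|z\|^N\big)\qquad\text{for all }z.
\end{equation}
For $\|z\|\le1$ this is Taylor's theorem, since $HL$ is Lipschitz on the closed unit
ball. For $\|z\|>1$ it holds because $|L(z)|$ and $|P(z)|$ are each at most
$C\|z\|^N$.

All moments of $\xi$ are finite, so \eqref{eq:rem} gives
$\EE|L(\epsilon\xi)-P(\epsilon\xi)|\le C\epsilon^3$ for $0<\epsilon\le1$. Finally,
$\EE P(\epsilon\xi)=L(0)+\frac{\epsilon^2}{2}\tr HL(0)$, because $\EE\xi=0$ and
$\EE\xi\xi^T=I$.
\end{proof}

\begin{lem}\label{lem:laplace}
$\tr HL(0)=\hat Q+\hat R$.
\end{lem}

\begin{proof}
Fix $m\in\{1,\dots,M\}$ and $j\in\{1,\dots,r\}$, and put
$w_j=\sqrt{\delta_{m-1}}\,\sigma_{m-1}e_j$. For $s\in\RR$, let $g_k(s)$ be the value
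of $G_k$ when $z_{m-1}=se_j$ and all other blocks of $z$ are zero. Then
$g_{m-1}(s)=\bar h_{m-1}$, so \eqref{eq:unroll} becomes
\[
g_m(s)=\bar h_m+sw_j,\qquad
g_k(s)=g_{k-1}(s)+\delta_{k-1}f(g_{k-1}(s),\hat x_{k-1})\quad(k>m).
\]
Let primes denote derivatives at $s=0$. We have $g_m'=w_j$, $g_m''=0$ and, for $k>m$,
\[
g_k'=\hat J_{k-1}g_{k-1}',\qquad
g_k''=\hat J_{k-1}g_{k-1}''+\delta_{k-1}D^2f_{k-1}[g_{k-1}'].
\]
Hence
\[
g_k'=\hat\Phi_{k-1,m}w_j\quad(k\ge m),\qquad
g_M''=\sum_{k=m+1}^M\delta_{k-1}\hat\Phi_{M-1,k}\,
D^2f_{k-1}\big[\hat\Phi_{k-2,m}w_j\big].
\]
The diagonal entry of $HL(0)$ belonging to the chosen coordinate is
\begin{equation}\label{eq:diag}
(\ell\circ g_M)''=\nabla\ell(\bar h_M)^Tg_M''+(g_M')^TH\ell(\bar h_M)\,g_M'.
\end{equation}
Sum over $j$, using
$\sum_jw_j^TAw_j=\delta_{m-1}\tr(\sigma_{m-1}^TA\sigma_{m-1})$ for
$A\in\RR^{d_h\times d_h}$. The second term of \eqref{eq:diag} becomes the $m$th
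summand of \eqref{eq:R}, and the first becomes
\[
\nabla\ell(\bar h_M)^T\sum_{k=m+1}^M\delta_{k-1}\hat\Phi_{M-1,k}\,\delta_{m-1}v_{k,m}.
\]
Summing these over $m$ gives $\hat R$ and $\hat Q$, respectively.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The two lemmas give \eqref{eq:main}. For \eqref{eq:bounds},
Assumption~\ref{ass:net} and the inequality $\prod_m(1+K\delta_m)\le e^{KT_0}$ give
\[
\|\hat\Phi_{m,k}\|_2\le e^{KT_0},\qquad 1+\|\bar h_m\|\le e^{KT_0}(1+\|h_0\|).
\]
So $\sigma_m$, $D^2f_m$, $\nabla\ell(\bar h_M)$ and $H\ell(\bar h_M)$ are also
bounded in terms of $T_0$, $K$, $h_0$ and $\ell$. Each term of \eqref{eq:Q} is
therefore at most $C_0\delta_{k-1}\delta_{m-1}$ in absolute value, and each term of
\eqref{eq:R} at most $C_0\delta_{m-1}$. Summing and using $T\le M\Delta$ finishes the
proof.
\end{proof}

\begin{rmk}\label{rmk:growth}
Estimate \eqref{eq:rem} uses derivatives of $L$ only on the unit ball. This matters
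because they need not be globally bounded. In one dimension, take $f=0$,
$\sigma(h,x)=h$, $h_0=1$ and $\ell(h)=h$. Then
$L(z)=\prod_m(1+\sqrt{\delta_m}z_m)$, whose third derivatives are unbounded for
$M\ge4$.
\end{rmk}

\begin{rmk}\label{rmk:variants}
The proof adapts to other degrees of smoothness. If $\ell$ is only $\mathcal{C}^2$,
with polynomial growth, then for each $\eta>0$ the right side of \eqref{eq:rem} can
be replaced by $\eta\|z\|^2+C_\eta\|z\|^N$. The theorem then holds with remainder
$o(\epsilon^2)$. If instead $f$, $\sigma$ and $\ell$ are also in $\Cloc{3}$, take $P$
of degree three and $N\ge4$. Cubic monomials in $\xi$ have mean zero, so the
remainder improves to $\mathcal{O}(\epsilon^4)$. This applies to the coefficients of
\cite{lim} with the cross-entropy loss.
\end{rmk}

\section{Examples Concerning the Statement of Theorem~\ref{thm:main}}
\label{sec:examples}

Throughout this section, $d_h=r=1$, $h_0=0$, $f(h,x)=1-\cos h$ and $\sigma(h,x)=1$.
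These coefficients satisfy all the hypotheses of \cite{lim}. Along the noiseless
trajectory we have $\bar h_m=0$, $\hat J_m=1$ and $Hf_m=1$.

\begin{ex}[The indices in $\hat Q$]\label{ex:index}
Let $M=2$ and $\ell(h)=h$, so that $\hat R=0$. Since
$h_1=\epsilon\sqrt{\delta_0}\,\xi_0$,
\[
\EE\,\ell(h_2)=\delta_1\,\EE(1-\cos h_1)
=\delta_1\big(1-e^{-\epsilon^2\delta_0/2}\big)
=\frac{\epsilon^2}{2}\,\delta_0\delta_1+\mathcal{O}(\epsilon^4).
\]
Thus $\hat Q$ must equal $\delta_0\delta_1$, in agreement with \eqref{eq:Q}. The
formula printed in \cite{lim} gives $\delta_0(\delta_0+\delta_1)$.
\end{ex}

\begin{ex}[The conditions on the loss]\label{ex:loss}
Let $M=1$ and $\delta_0=1$, so that $h_1=\epsilon\xi_0$. The loss $\ell(h)=|h|^{5/2}$
is $\mathcal{C}^2$ and has polynomial growth, and $\ell(\bar h_1)=\hat Q=\hat R=0$.
However, $\EE\,\ell(h_1)=\epsilon^{5/2}\,\EE|\xi_0|^{5/2}$ is not
$\mathcal{O}(\epsilon^3)$. The loss $\ell(h)=\exp(h^4)$ is smooth, but
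$\EE\,\ell(h_1)=\infty$ for every $\epsilon>0$.
\end{ex}

\begin{ex}[The dependence on $M$]\label{ex:const}
Let $\ell(h)=h+h^2/2$ and $\delta_m=\Delta=T/M$ for all $m$. Then
\[
\hat R=M\Delta=T,\qquad
\hat Q=\frac{M(M-1)}{2}\,\Delta^2=\frac{T^2}{2}\Big(1-\frac1M\Big).
\]
Any valid constants therefore satisfy $C_R\ge M$ and $C_Q\ge M(M-1)/2$. This is not
an effect of the correction, since the printed formula for $\hat Q$ gives
$M(M-1)\Delta^2$. In particular, refining the mesh on a fixed time interval need not
make $\hat Q$ small compared with $\hat R$.
\end{ex}

\end{document}
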